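\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\given}{\,|\,}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\imb}{\operatorname{imb}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Estimation after Interpolated Stochastic Interventions\\ Based on Convex Propensity Models and Unrestricted Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expected outcome after the cost-aware stochastic interventions of de Aguas (2025) when the propensity score follows a model and the outcome regression is unrestricted. For every symmetric convex propensity model, we determine the minimax risk up to logarithmic factors. It equals $n^{-1/2}+\kappa_n/n$, where $\kappa_n$ is the supremum of $m\gamma$ over cubes $[-\gamma,\gamma]^m$ that the model can fill on $m\le n$ covariate profiles. The rate is attained by an estimator that includes the one-step estimator as a special case. Given any consistent outcome fit, it can be efficient even when no method learns the propensity score at rate $n^{-1/4}$. The main tool is a decomposition of an arbitrary convex model into a linear part with small leverages and a remainder with small Gaussian complexity. The results also cover incremental propensity score interventions and hard interventions.
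\end{abstract}

\section{Introduction}

Many policies of practical interest change the probability of treatment rather than fixing the treatment itself. \emph{Incremental propensity score interventions} (IPI) multiply the odds of treatment by a chosen factor \citep{kennedy2019}, and exponential tilts extend the idea to continuous exposures \citep{schindl2024}. \citet{deaguas2025} derived two broader families for discrete treatments from a \emph{cost-penalized I-projection}, which combines the organic propensity score with a target policy and with treatment-specific costs.

The main theorem of that paper gives the efficient influence functions of the two expected outcomes and the asymptotic linearity of their \emph{one-step} estimators. As in debiased machine learning \citep{dml2018}, the propensity score must be learned faster than $n^{-1/4}$, and a product of nuisance errors must be $o(n^{-1/2})$. Conditions of this kind are generally unavoidable if nothing is known beyond the accuracy of the fits \citep{bkw2023}. Often, however, the analyst has a model for how treatments are assigned and none for the outcome.

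Two lines of work exploit such a model. \emph{Higher-order influence functions} and related cross-fitting schemes remove the stochastic error inside a linear sieve and pay for its approximation error \citep{robins2008,liu2017,newey2018}. \emph{Balancing} methods impose moment conditions over a possibly nonlinear class \citep{hirshberg2021,wang2024,bradic2019}. The closest general results are those of \citet{guetal2026} and \citet{gu2026}, for partially linear coefficients and linear functionals such as the average treatment effect; see also \citet{hu2026}. With one nuisance unrestricted, their rate is $n^{-1/2}+\delta_{\rm a}+\delta_{\rm s}^2$, where $\delta_{\rm a}$ and $\delta_{\rm s}$ are the approximation and stochastic errors of the class used for the other. This still requires $\delta_{\rm s}\lesssim n^{-1/4}$. The matching lower bounds concern a least favorable class, so they do not give the risk of the particular model that the analyst holds.

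\subsection{Motivation and Contribution}

We ask how accurately the two expected outcomes can be estimated under a \emph{given} propensity model $\F$, with no restriction on the outcome regression or the covariate law. Our main result, Theorem~\ref{thm:minimax}, shows that for every symmetric convex $\F$, possibly depending on $n$,
\[
n^{-1/2}+\frac{\kappa_n(\F)}{n\log^2 n}\ \lesssim\ \text{minimax risk}\ \lesssim\ n^{-1/2}+\frac{\kappa_n(\F)\log^8 n}{n},
\]
with constants that do not depend on $\F$. To our knowledge, no such model-by-model characterization was available, even for a hard intervention.

The upper bound comes from Theorem~\ref{thm:estimator}, which holds for convex and nonconvex models. For bounded outcomes, it contains the efficiency theorem of \citet{deaguas2025} as the case of a model with one element. In general it replaces the $n^{-1/4}$ and product conditions by a condition on the complexity that remains after a linear subspace, of dimension up to $n/\log^3 n$, has been removed. Theorem~\ref{thm:geometry} shows that every symmetric convex model has a subspace for which this complexity matches the lower bound up to logarithms. In an example below, our remainder is $n^{-3/5}$ up to logarithms, while guarantees of each of the earlier types are no better than $n^{-2/5}$.

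\section{Preliminaries}

\subsection{Tilted Marginal Policies}

We observe $n\ge3$ i.i.d.\ copies of $O=(W,A,Y)$, with $W$ in a standard Borel space $\mathcal W$, $A\in\{1,\dots,K\}$, $K\geq2$, and $|Y|\le1$. Let $X\in\{0,1\}^K$ be the indicator vector of $A$ and let $V=YX$. Set
\[
\pi(w)=\E[X\given W=w],\qquad M(w)=\E[V\given W=w],
\]
so that $M_a(w)=\pi_a(w)Q(w,a)$, where $Q(w,a)=\E[Y\given W=w,A=a]$.

Fix a tilt $\delta\in\R$, costs $c(a)\ge0$ and a target policy $\nu$. Put $\xi_a=\nu(a)(1-e^{-\delta c(a)})$ and $r_a=\xi_a+\sum_{a'}\nu(a')e^{-\delta c(a')}>0$. The tilted source and target policies of \citet{deaguas2025} assign arm $a$ with probability $\pi_a(w)\,h_a(\pi(w))$, where, respectively,
\[
h^S_a(x)=\frac{r_a}{r^\top x},\qquad h^T_a(x)=\frac{\nu(a)e^{-\delta c(a)}/x_a+\xi_a}{r^\top x},
\]
and $h^T_a=0$ if $\nu(a)=0$. Under consistency and conditional ignorability, the expected outcome after either policy is
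\[
\mu=\E\{h(\pi(W))^\top M(W)\}.
\]
IPIs are a case of $h^S$. Hard interventions are the case of $h^T$ with $\delta=0$ and degenerate $\nu$.

We assume that $\pi$ takes values in a known compact convex set $\X$. For $h^S$ this is the whole simplex, so no positivity is needed. For $h^T$ it is the part of the simplex where $x_a\ge\varepsilon_a>0$ whenever $\nu(a)>0$, which is the overlap condition of \citet{deaguas2025}. In both cases $h$ is rational with no pole on $\X$. Cauchy's estimates therefore give a constant $\Lambda\ge1$ with
\begin{equation}\label{eq:analytic}
|\nabla^kh(x)|/k!\le\Lambda^{k+1}\qquad(x\in\X,\ k\ge0).
\end{equation}
Here $|\cdot|$ is the Euclidean norm or the associated operator norm. The constants $C,c_0>0$ may change between lines and, unless stated otherwise, depend only on $K$, $h$ and $\X$.

For arrays $u,v\in\R^{n\times K}$ with rows $u_i,v_i$, write $\ip uv=n^{-1}\sum_iu_i^\top v_i$ and $\|u\|^2=\ip uu$. Functions of $w$ are identified with their values at $W_1,\dots,W_n$, and $n\times n$ matrices act on each column. We adopt the usual convention that suprema and selected minimizers are measurable.

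\subsection{One-Step Estimators}

Let $\dot h$ be the Jacobian of $h$. The two uncentered efficient influence functions (EIF) in Remark~3 of \citet{deaguas2025} have the common form
\begin{equation}\label{eq:eif}
D(O)=h(\pi(W))^\top V+M(W)^\top\dot h(\pi(W))\,\{X-\pi(W)\}.
\end{equation}
Efficiency always refers to this nonparametric EIF. The one-step estimator averages \eqref{eq:eif} at fitted nuisances.

Appendix A5 of that paper states asymptotic linearity also when $\widehat Q$ converges to a wrong limit $\bar Q$. That part of the statement does not hold in general. Take a binary IPI with $r\propto(1,2)$, $Y\equiv1$, $\pi\equiv(1/2,1/2)$, $\widehat\pi=\pi+n^{-1/3}(-1,1)$ and $\widehat Q=\bar Q=0$. The stated conditions are met and $\mu=1$, but the estimator has mean $1.5/(1.5+n^{-1/3})$. Root-$n$ accuracy without an outcome model thus calls for a different argument.

\section{Complexity of a Propensity Model}

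\subsection{Residual Complexity}

Let $\mathcal L\subset\R^n$ be a subspace with orthogonal projection $H$, and put $H^\perp=\Id-H$. We call $\mathcal L$ \emph{admissible} if all its leverages are small:
\[
\max_iH_{ii}\le\eta:=\log^{-3}n.
\]
The zero subspace is admissible. For a uniformly bounded class $\Pi$ of maps $\mathcal W\to\R^K$, define the \emph{residual complexity}
\[
\omega=\frac1n\,\E_g\sup_{f,f'\in\Pi,\ a\le K}\ g^\top H^\perp(f_a-f'_a),\qquad g\sim N(0,\Id_n).
\]
It depends on the data only through the covariates.

\subsection{Shattered Mass}

For a class $\F$ of functions $\mathcal W\to[-1,1]$, define the \emph{shattered mass}
\[
\kappa_n(\F)=\sup\Big\{m\gamma:\ m\le n,\ [-\gamma,\gamma]^m\subset\{(f(w_1),\dots,f(w_m)):f\in\F\}\text{ for some }w_1,\dots,w_m\Big\}.
\]
If $\F$ is convex and symmetric ($\F=-\F$), this is the supremum over $\gamma$ of $\gamma$ times the fat-shattering dimension at scale $\gamma$ \citep{alon1997}, with the dimension capped at $n$.

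\begin{theorem}\label{thm:geometry}
Let:
\begin{enumerate}
\item $\F$ be a symmetric convex class of functions $\mathcal W\to[-1,1]$,
\item $W_1,\dots,W_n$ be arbitrary covariate profiles.
\end{enumerate}
Then there is an admissible subspace such that, for a universal constant $C$,
\[
\E_g\sup_{f\in\F}g^\top H^\perp f\le C\{1+\kappa_n(\F)\}\log^8n.
\]
\end{theorem}

The proof is in technical appendix A2. It removes the long axes of an extremal ellipsoid, an idea of \citet{milman1987}, and extracts a cube in the manner of \citet{elton1983}. Lowering leverages at the expense of a few rows is related to a lemma of \citet{cohen2015}.

\section{Semiparametric Efficient Estimation}

The estimator takes three inputs: a uniformly bounded working model $\Pi$, an admissible subspace $\mathcal L$ chosen from the covariates, and an outcome fit $\widetilde M$ with $|\widetilde M|\le1$. The choice $\widetilde M=0$ is allowed. We treat $\Pi$ and $\widetilde M$ as fixed. If they are learned on other folds, the results apply conditionally and the folds are averaged as usual. We replace the restriction of $\Pi$ to the sample by its closure, which does not change $\omega$. Set $L=\lceil\log n\rceil$ and $\tau=1/(4\Lambda)$.

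\begin{enumerate}
\item \textbf{Splitting.} Assign units independently and uniformly to groups $\I_1,\I_2,\I_3$. Send each unit of $\I_1$ independently to $I_{\rm p}$ or $I_{\rm c}$, with probability $1/3$ each, or to one of $I_0,\dots,I_L$, with probability $1/(3L+3)$ each.

\item \textbf{Pilot.} With $\widetilde X_i=9\,\Ind(i\in I_{\rm p})X_i$, let $\widehat f$ minimize $\|H^\perp(\widetilde X-f)\|$ over $f\in\Pi$.

\item \textbf{Linear refits.} For $l\in\{{\rm c},0,\dots,L\}$, let $S_l$ be the $n\times n$ matrix that fits an element of $\mathcal L$ by least squares on $I_l$. Put $\pi^l=\widehat f+S_l(X-\widehat f)$. If some fit is not unique, report $0$.

\item \textbf{Random tangents.} Let $\widehat\pi_i$ be the projection of $\pi^0_i$ onto $\X$. For $1\le l\le L$, let $y_{il}$ be the projection of $\pi^l_i-\widehat\pi_i$ onto the centered ball of radius $\tau$. Define
\[
F_i(y_1,\dots,y_L)=\sum_{k=0}^L\frac{\nabla^kh(\widehat\pi_i)[y_1,\dots,y_k]}{k!},\qquad
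G_i(x)=F_i(y_{i\cdot})+\sum_{l=1}^L\partial_lF_i(y_{i\cdot})\,(x-\widehat\pi_i-y_{il}),
\]
where $\partial_l$ is the derivative in $y_l$. The map $G_i$ is affine, with slope $B_i=\sum_l\partial_lF_i(y_{i\cdot})$.

\item \textbf{Balancing.} Put $b_i=3\,\Ind(i\in\I_2)B_i^\top V_i$ and $\widetilde v_i=3\,\Ind(i\in\I_3)B_i^\top\widetilde M_i$. Among arrays supported on $\I_3$, let $\widehat v$ minimize
\[
\imb(v)+n^{-1/2}\|v-\widetilde v\|,\qquad\text{where}\quad\imb(v)=\sup_{f,f'\in\Pi}\big|\ip{v-b}{(\Id-S_{\rm c})(f-f')}\big|.
\]

\item \textbf{Output.} Compute
\[
\widehat\mu_1=\frac3n\sum_{i\in\I_2}V_i^\top G_i(\pi^{\rm c}_i)+\ip{\widehat v}{X-\pi^{\rm c}},
\]
and let $\widehat\mu$ be its average over the three cyclic rotations of $(\I_1,\I_2,\I_3)$.
\end{enumerate}

An ordinary tangent to $h$ misses $h(\pi_i)$ by the squared \emph{error} of the fit. The random tangent $G_i$ misses it, on average, by the squared \emph{bias} of the refits, and errors inside $\mathcal L$ cause no bias. Because $G_i$ is affine, what is left is a linear functional of $\pi$, which balancing can handle.

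Inserting independent estimates into a Taylor polynomial is a known device \citep{koltchinskii2023}, close to higher-order influence functions. Step~5 adapts minimax linear estimation \citep{donoho1994,hirshberg2021} in the cross-sample form of \citet{wang2024} and \citet{gu2026}. The new element is the random tangent that links the two.

\begin{theorem}\label{thm:estimator}
Let:
\begin{enumerate}
\item $\Pi$, $\mathcal L$ and $\widetilde M$ be any inputs as above, with residual complexity $\omega$,
\item $\Delta_\pi=\inf_{f\in\Pi}\|H^\perp(\pi-f)\|$ and $\Delta_M=\|\widetilde M-M\|$.
\end{enumerate}
Then $\widehat\mu=n^{-1}\sum_iD(O_i)+R_n$, where
\[
\E\big[\min(|R_n|,1)\,\big|\,W_1,\dots,W_n\big]\le C\Big\{\Delta_\pi^2+(n^{-1/2}+\Delta_\pi)(\sqrt n\,\omega+\Delta_M)+(n\log n)^{-1/2}\Big\}.
\]
\end{theorem}

The proof is in technical appendices A3 and A4.

If $\Pi=\{\widetilde\pi\}$ with values in $\X$, $\mathcal L=\{0\}$ and $\widetilde M_a=\widetilde\pi_a\widetilde Q(\cdot,a)$ with $|\widetilde Q|\le1$, then $\widehat\mu$ is exactly the one-step estimator. In that case $\omega=0$, and the theorem returns the $n^{-1/4}$ and product conditions.

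If instead $\pi\in\Pi$, or more generally if $\Delta_\pi=0$, neither condition appears. The estimator is then root-$n$ consistent for \emph{every} outcome fit when $\omega=O_P(n^{-1/2})$. It is efficient when $\omega=o_P(n^{-1/2})$ and $\Delta_M=o_P(1)$. For a fixed law with Euclidean covariates, a consistent $\widetilde M$ always exists \citep{stone1977}.

\subsection{Inference}

Suppose that the bound in Theorem~\ref{thm:estimator} is $o_P(n^{-1/2})$ and that $\operatorname{var}D(O)$ is bounded away from zero. Let $\widehat D_i$ be \eqref{eq:eif} evaluated at $(\widehat\pi_i,\widetilde M_i)$, using any one rotation. Then
\[
|\widehat D_i-D(O_i)|\le C(|\widehat\pi_i-\pi_i|+|\widetilde M_i-M_i|),
\]
and by Lemma~\ref{lem:tangent} the empirical mean square of the right side tends to zero in probability. The sample variance $\widehat\sigma^2$ of the $\widehat D_i$ is therefore consistent, and $\widehat\mu\pm1.96\,\widehat\sigma/\sqrt n$ has asymptotic coverage $95\%$. The same argument gives consistent covariances over a fixed finite grid of tilts, so multiplier bands on that grid remain valid.

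\section{Minimax Risk}

Fix $x^0$ in the interior of $\X$ relative to the simplex. Let $\mathfrak P(\F)$ contain all laws with $|Y|\le1$ whose propensity score takes values in $\X$ and satisfies $\pi_a-x^0_a\in\F$ for every $a$. The covariate law and the outcome regression are arbitrary.

\begin{theorem}\label{thm:minimax}
Let:
\begin{enumerate}
\item $\F$ be any symmetric convex class of functions $\mathcal W\to[-1,1]$,
\item the derivative of $h$ at $x^0$ along the simplex be nonzero.
\end{enumerate}
Then, for $n\ge n_0$,
\[
c_0\Big\{\frac1{\sqrt n}+\frac{\kappa_n(\F)}{n\log^2n}\Big\}\ \le\ \inf_{\widehat\mu}\sup_{P\in\mathfrak P(\F)}\E_P|\widehat\mu-\mu|\ \le\ C\Big\{\frac1{\sqrt n}+\frac{\kappa_n(\F)\log^8n}{n}\Big\},
\]
where $c_0,C,n_0$ depend only on $K,h,\X,x^0$. Moreover, if $\kappa_n(\F)=o(\sqrt n/\log^8n)$ and $\Delta_M=o_P(1)$, the estimator above, with the subspace of Theorem~\ref{thm:geometry}, is asymptotically linear with the EIF.
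\end{theorem}

The proof is in technical appendix A5. The lower bound uses Poissonization and moment matching \citep{wu2016}, which \citet{zeng2024} applied to treatment effects with discrete covariates.

Condition~2 is needed only for the lower bound. For $h^S$ it holds unless $r$ is constant, in which case the policy changes nothing and $\mu=\E Y$. For $h^T$ it holds at almost every $x^0$, because $h^T$ is a nonconstant rational function on the simplex.

\section{Application Cases}

The following examples are analytical.

\paragraph{A mixed model with arbitrary covariates.}
Let $\F_1$ consist of the functions bounded by $t\le1$ in a linear space of dimension $d\le n$. Then $\kappa_n(\F_1)\le td$, with equality for step functions on $d$ cells. For step functions, the minimax risk is thus $n^{-1/2}+td/n$ up to logarithms.

Now let $\F_2=\{\sum_{j\le n^2}\theta_j\phi_j:\sum_j|\theta_j|\le t\}$ for features $|\phi_j|\le1$, and consider $\F_1+\F_2$ with $d\asymp n^{3/5}$ and $t=n^{-1/5}$. Using the subspace that Theorem~\ref{thm:geometry} provides for $\F_1$,
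\[
\omega\le C\big\{td\log^8n/n+t\sqrt{\log n/n}\big\}\le Cn^{-3/5}\log^8n.
\]
Any consistent outcome fit therefore yields efficiency.

Earlier guarantees do not reach root-$n$ here. With $d$ equiprobable cells, Assouad's lemma shows that $\pi$ cannot be learned faster than $n^{-1/5}$. The squared propensity error, and any bound of the form $\delta_{\rm a}+\delta_{\rm s}^2$, are then at least of order $n^{-2/5}$. With orthonormal features, every fixed sieve of dimension at most $n$ leaves some $t\phi_j$ with squared approximation error at least $t^2(1-1/n)$, again of order $n^{-2/5}$.

\paragraph{Many strata.}
Theorem~\ref{thm:estimator} also gains from a favorable design. Suppose that $\pi_a$ is the sum of free effects for $\lfloor n/\log^4n\rfloor$ equiprobable strata and an element of $\F_2$, now with $t=o(\log^{-1/2}n)$. With probability tending to one, every stratum has at least $\log^3n$ units, so the stratum indicators span an admissible subspace. Then $\Delta_\pi=0$ and $\omega=o(n^{-1/2})$. A consistent outcome fit again yields efficiency, although $\pi$ can be learned only at a logarithmic rate.

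\paragraph{Fixed classes.}
Suppose that the largest cube that a symmetric convex $\F$ fills on $m$ points has side of order $m^{-s}$. For a H\"older ball of smoothness $\alpha$ in dimension $p$, one has $s=\alpha/p$. The minimax risk is then $n^{-\min(s,1/2)}$ up to logarithms. In this regime the main contribution is the lower bound: no symmetric convex class with $s<1/2$, whatever its structure, permits root-$n$ estimation with unrestricted outcomes.

\section{Conclusions}

For a symmetric convex propensity model, the shattered mass determines, up to logarithms, how well the expected outcome after either tilted policy can be estimated without an outcome model. Efficient estimation can remain possible when the $n^{-1/4}$ condition fails by a polynomial factor.

Some limitations remain. The logarithmic powers in the two bounds differ, and we assume bounded outcomes. For nonconvex models, such as those with a logistic link, we prove only an upper bound. Finally, we do not claim that the subspace of Theorem~\ref{thm:geometry} can be computed in polynomial time.

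\clearpage
\section{Technical Appendix}

\subsection{A1 -- Results used in the proofs}

Throughout, $g$ is a standard Gaussian vector. For a bounded symmetric set $\mathcal C\subset\R^m$, write $\ell(\mathcal C)=\E\sup_{f\in\mathcal C}g^\top f$.

\begin{enumerate}
\item[(T1)] \emph{Gaussian comparison.} The expected seminorm of a centered Gaussian vector is monotone in its covariance, by Jensen's inequality. In particular, $\ell(R\,\mathcal C)\le|R|\,\ell(\mathcal C)$ for every matrix $R$.

\item[(T2)] \emph{Bounded multipliers.} If $\chi_1,\dots,\chi_m$ are independent, centered and bounded by $1$, then $\E\sup_{f\in\mathcal C}\chi^\top f\le3\,\ell(\mathcal C)$. This combines symmetrization, contraction and the comparison of signs with Gaussians \citep[Chapters 4 and 6]{ledoux1991}.

\item[(T3)] \emph{The $\ell$-position.} For a symmetric convex body $\mathcal C\subset\R^m$ with associated norm $\|\cdot\|_{\mathcal C}$, there is a positive definite $T$ with $\E\|Tg\|_{\mathcal C}\le1$ and $\ell(T^{-1}\mathcal C)\le Cm\log(1+m)$, where $C$ is universal. This is the theorem of \citet{figiel1979} together with Pisier's $K$-convexity bound \citep[Chapters 2 and 3]{pisier1989}. Polar decomposition allows $T$ to be taken positive definite.

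\item[(T4)] \emph{Restricted invertibility.} If $H_0$ is an orthogonal projection of rank $d$ in $\R^m$, there is $J$ with $|J|\ge\lfloor d/4\rfloor$ and $(H_0)_{JJ}\succeq\frac d{4m}\Id$ \citep{spielman2012}.

\item[(T5)] \emph{Sauer--Shelah lemma.} A set of at least $2^{k-1}$ vectors in $\{\pm1\}^k$ takes all sign patterns on some set of at least $(k-1)/2$ coordinates \citep{sauer1972}.

\item[(T6)] \emph{Matrix Chernoff bound.} A sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\eta$, whose mean is $q\,\Id$, has an eigenvalue below $q/2$ with probability at most $d\,e^{-q/(8\eta)}$ \citep{tropp2012}.

\item[(T7)] \emph{Markov's polynomial inequality.} A polynomial $p$ of degree at most $L$ satisfies $|p'(0)|\le2L^2\max_{[0,1]}|p|$ \citep{borwein1995}.
\end{enumerate}

\subsection{A2 -- Theorem 1: Decomposition of a convex model}

Put $\kappa=\kappa_n(\F)$. Take any $m\le n$ of the units, and let $\F_m\subset[-1,1]^m$ be the restriction of $\F$ to their profiles.

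\paragraph{Removing a subspace.}
We claim that for $16\le d\le m$ there is an orthogonal projection $H_0$ of rank $d$ with
\begin{equation}\label{eq:step1}
\ell(H_0^\perp\F_m)\le C(m/d)^{3/2}(1+\kappa)\log n.
\end{equation}
Apply (T3) to the body $\mathcal C=\overline{\F_m}+n^{-1}[-1,1]^m$. Let $t_1\ge\dots\ge t_m$ be the eigenvalues of $T$, and let $H_0$ project onto its first $d$ eigenvectors. Then $H_0^\perp\preceq t_d^2T^{-2}$ and $H_0\preceq t_d^{-2}T^2$. By (T1),
\begin{equation}\label{eq:two}
\ell(H_0^\perp\mathcal C)\le Ct_d\,m\log n,\qquad\E\|H_0g\|_{\mathcal C}\le1/t_d.
\end{equation}

It remains to bound $t_d$. Choose $J$ by (T4), and let $\mathcal C_J$ be the projection of $\mathcal C$ onto these coordinates. Since $\|u_J\|_{\mathcal C_J}\le\|u\|_{\mathcal C}$, (T1) gives $\E\|g_J\|_{\mathcal C_J}\le2\sqrt{m/d}/t_d$. By (T2), applied to the polar of $\mathcal C_J$, and Markov's inequality, at least half of the vectors $\sigma\in\{\pm1\}^J$ satisfy
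\[
s\,\sigma\in\mathcal C_J,\qquad s:=t_d\sqrt{d/m}\,/12.
\]
By (T5) and convexity, there is $J'\subset J$ with $|J'|\ge d/8-1\ge d/16$ and $[-s,s]^{J'}\subset\mathcal C_{J'}$.

If $s>1/n$, subtracting support functions shows that the projection of $\overline{\F_m}$ onto $J'$ contains the cube of half-side $s-1/n$. The projection of the convex set $\F_m$ then contains every smaller centered cube, so $|J'|(s-1/n)\le\kappa$. This inequality is trivial if $s\le1/n$. Hence $|J'|s\le1+\kappa$ and $t_d\le192(1+\kappa)\sqrt m/d^{3/2}$. With \eqref{eq:two}, this proves \eqref{eq:step1}.

\paragraph{Lowering the leverages.}
Take $d=\lfloor m/(12\log^4n)\rfloor$, and suppose that $d\ge16$. Write $H_0=UU^\top$, where $U$ has orthonormal columns and rows $u_i^\top$. For a set $J$ of units, let $\Gamma_J=n^{-2}\Id+\sum_{i\in J}u_iu_i^\top$.

Start with all $m$ units. While some $i\in J$ has $u_i^\top\Gamma_J^{-1}u_i>\eta/2$, delete it. Each deletion multiplies $\det\Gamma_J$ by $1-u_i^\top\Gamma_J^{-1}u_i\le e^{-\eta/2}$. The determinant starts at $(1+n^{-2})^d$ and never falls below $n^{-2d}$. The number of deletions is therefore at most
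\[
2d\log(1+n^2)/\eta\le6d\log^4n\le m/2.
\]

Let $J$ be the final set, and let $s_k$ and $\phi_k$ be the singular values and left singular vectors of the submatrix $U_J$. Let $H_1$ project $\R^J$ onto the span of those $\phi_k$ with $s_k\ge1/n$. For $i\in J$,
\[
\frac\eta2\ge u_i^\top\Gamma_J^{-1}u_i=\sum_k\frac{s_k^2}{s_k^2+n^{-2}}\,\phi_k(i)^2\ge\frac12(H_1)_{ii},
\]
so the leverages of $H_1$ are at most $\eta$. Also $|H_1^\perp U_J|\le1/n$. For $f\in\F_m$,
\[
H_1^\perp f_J=H_1^\perp U_JU^\top f+H_1^\perp(H_0^\perp f)_J,
\]
and the first term has norm at most $\sqrt m/n$. By (T1), \eqref{eq:step1} and $m/d\le24\log^4n$,
\begin{equation}\label{eq:block}
\ell(\{H_1^\perp f_J:f\in\F_m\})\le1+\ell(H_0^\perp\F_m)\le C(1+\kappa)\log^7n.
\end{equation}
If $d<16$, then $m<192\log^4n$. In that case keep all units and take $H_1=0$. The left side of \eqref{eq:block} is then at most $m$, so the final bound still holds.

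\paragraph{Peeling.}
Apply this construction to all $n$ units, then to the deleted units, and so on. This partitions the sample into at most $1+\log_2n$ blocks. The direct sum of the block subspaces is admissible. Its Gaussian supremum is at most the sum of the bounds \eqref{eq:block} over the blocks. \qed

\subsection{A3 -- Linear refits and random tangents}

In A3 and A4 we condition on the covariates and study one rotation. Put $\rho=\omega+\Delta_\pi^2$, and let $f^*\in\Pi$ attain $\Delta_\pi$. Let $q_l$ be the probability that a unit falls in $I_l$, so that $q_{\rm c}=1/9$ and $q_l=1/(9L+9)$ for $0\le l\le L$.

Write $H=UU^\top$, where $U$ has orthonormal columns and rows $u_i^\top$, and put $\Gamma_l=\sum_{i\in I_l}u_iu_i^\top$. Let $\mathcal E$ be the event that $\Gamma_l\succeq(q_l/2)\Id$ for all $l\in\{{\rm c},0,\dots,L\}$. Since $|u_i|^2\le\eta$ and $q_l/\eta\ge c_0\log^2n$, (T6) gives $\mathbb P(\mathcal E^c)\le C/n$. We write $\E'[\,\cdot\,]=\E[\,\cdot\,\Ind(\mathcal E)]$.

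On $\mathcal E$ we have $S_l=U\Gamma_l^{-1}U^\top\operatorname{diag}(\Ind(i\in I_l))$, and therefore
\begin{equation}\label{eq:S}
(\Id-S_l)H=0,\qquad S_lS_l^\top=U\Gamma_l^{-1}U^\top\preceq(2/q_l)H.
\end{equation}
If $\mathcal L=\{0\}$, then $S_l=0$ and these statements are trivial. It follows that
\[
\pi^l=\pi+\beta^l+N^l,\qquad\beta^l=(\Id-S_l)e,\qquad e=H^\perp(\widehat f-\pi),\qquad N^l=S_l(X-\pi).
\]

We repeatedly use the following variance bound. Given the split, suppose that an array $u$ is supported on a set $I$ and does not depend on the treatments and outcomes in $I$. Then, conditionally on the split and on the data outside $I$,
\begin{equation}\label{eq:var}
\E|\ip u{X-\pi}|\le\|u\|/\sqrt n.
\end{equation}

\begin{lemma}\label{lem:refit}
For $0\le l\le L$, one has $\E'\|\beta^l\|^2\le C\rho$ and $\E'\|N^l\|^2\le C\log^{-2}n$. The event $\mathcal N$ that $|N^l_i|\le\tau/8$ for all $i$ and all $0\le l\le L$ satisfies $\mathbb P(\mathcal E\setminus\mathcal N)\le C/n$.
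\end{lemma}

\begin{proof}
The definition of $\widehat f$ gives $\|e\|^2\le\Delta_\pi^2+2\ip{\widetilde X-\pi}{H^\perp(\widehat f-f^*)}$. The rows of $\widetilde X-\pi$ are independent, centered and bounded. Applying (T2) to each column yields $\E\|e\|^2\le C\rho$. By \eqref{eq:S}, on $\mathcal E$,
\[
\|\beta^l\|^2\le2\|e\|^2+\frac4{nq_l}\sum_{i\in I_l}|e_i|^2.
\]
Given $I_{\rm p}$ and its data, $e$ is fixed and each unit falls in $I_l$ with probability at most $9q_l/8$. This proves the first bound.

By \eqref{eq:S}, each row of $S_l$ has squared norm at most $2\eta/q_l\le C\log^{-2}n$, which proves the second. Hoeffding's inequality, applied given the split, bounds the probability that $|N_i^l|>\tau/8$ by $2K\exp(-c_0\log^2n)$. A union bound finishes the proof.
\end{proof}

Let $G(\pi)$, $h(\pi)$ and $\bar M$ be the arrays with rows $G_i(\pi_i)$, $h(\pi_i)$ and $\frac32\Ind(i\notin\I_1)M_i$.

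\begin{lemma}\label{lem:tangent}
One has $|B_i|\le C$, and
\begin{gather}
\E'\frac1n\sum_i\Big\{|\widehat\pi_i-\pi_i|^2+|G_i(\pi_i)-h(\pi_i)|^2+|B_i-\dot h(\pi_i)|^2\Big\}\le C(\rho+\log^{-2}n),\label{eq:strong}\\
\E'\big|\ip{\bar M}{G(\pi)-h(\pi)}\big|\le C\{\rho+(n\log n)^{-1/2}\}.\label{eq:weak}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Deterministic bounds.} Suppose that $|y_l|\le\tau$ for all $l$. By \eqref{eq:analytic} and $\Lambda\tau=1/4$,
\[
|F_i|\le C,\qquad|\partial_lF_i|\le C2^{-l},\qquad|\partial_l\partial_kF_i|\le C4^{-\max(l,k)}\le C2^{-l-k},\qquad\partial_l^2F_i=0.
\]
In particular $|B_i|\le C$. For $|z|\le2$, define $\Psi_i(y;z)=F_i(y)+\sum_l\partial_lF_i(y)(z-y_l)$. This function is bounded and is affine in each $y_k$. Its derivative in $y_k$ is $\sum_{l\ne k}\partial_k\partial_lF_i(y)[\,\cdot\,,z-y_l]$, so
\begin{equation}\label{eq:a}
|\partial_k\Psi_i(y;z)|\le C2^{-k}\sum_l2^{-l}|z-y_l|.
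\end{equation}
Moreover, $\Psi_i(y;z)$ is the first-order expansion of $F_i$ at $y$, evaluated at $(z,\dots,z)$. In turn, $F_i(z,\dots,z)$ is the Taylor polynomial of $h$ of degree $L$. If $|z|\le\tau$ and $\widehat\pi_i+z\in\X$, two applications of Taylor's theorem, with $4^{-L}\le1/n$, give
\begin{equation}\label{eq:b}
|\Psi_i(y;z)-h(\widehat\pi_i+z)|\le C\sum_l2^{-l}|z-y_l|^2+C/n.
\end{equation}

\emph{Proof of \eqref{eq:strong}.} Put $z_i=\pi_i-\widehat\pi_i$, so that $G_i(\pi_i)=\Psi_i(y_{i\cdot};z_i)$. Projections onto convex sets are contractions, hence
\[
|z_i|\le|\beta^0_i|+|N^0_i|,\qquad|y_{il}|\le|z_i|+|\beta^l_i|+|N^l_i|.
\]
We have $F_i(0)=h(\widehat\pi_i)$ and $\sum_l\partial_lF_i(0)=\dot h(\widehat\pi_i)$. By the derivative bounds, each of the three differences in \eqref{eq:strong} is at most $C(|z_i|+\sum_l2^{-l}|y_{il}|)$. Lemma~\ref{lem:refit} now gives \eqref{eq:strong}.

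\emph{Proof of \eqref{eq:weak}.} The quantity is bounded, so $\mathcal E\setminus\mathcal N$ contributes at most $C/n$. We work on $\mathcal E\cap\mathcal N$. Call unit $i$ \emph{regular} if $|z_i|\le\tau/4$. Every other unit has $|\beta^0_i|>\tau/8$, so those units together contribute at most $C\|\beta^0\|^2$.

For regular $i$ and $0\le k\le L$, define $y_i^{(k)}$ by
\[
y^{(k)}_{il}=z_i+\beta^l_i\,\Ind(|\beta^l_i|\le\tau/4)+N^l_i\,\Ind(l\le k),\qquad1\le l\le L.
\]
These vectors have norm at most $\tau$. Since $\pi_i^l-\widehat\pi_i=z_i+\beta_i^l+N_i^l$, we have $y_{il}=y^{(L)}_{il}$ unless $|\beta^l_i|>\tau/4$. By \eqref{eq:a} and \eqref{eq:b},
\[
|G_i(\pi_i)-\Psi_i(y_i^{(L)};z_i)|+|\Psi_i(y_i^{(0)};z_i)-h(\pi_i)|\le C\sum_l2^{-l}|\beta^l_i|^2+C/n.
\]
By Lemma~\ref{lem:refit}, all contributions so far have expectation at most $C(\rho+1/n)$.

It remains to pass from $y^{(0)}$ to $y^{(L)}$. Since $\Psi_i$ is affine in each argument, this part telescopes to $\sum_{k=1}^L\ip{a^k}{N^k}$, where
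\[
a^k_i=\Ind(i\text{ regular})\,\Ind(\mathcal N_k)\,\partial_k\Psi_i(y_i^{(k-1)};z_i)^\top\bar M_i.
\]
Here $\mathcal N_k\supset\mathcal N$ is the event that the bounds defining $\mathcal N$ hold for all $l<k$. The array $a^k$ does not depend on the data in $I_k$. By \eqref{eq:a}, on all of $\mathcal E$,
\[
|a_i^k|\le C2^{-k}\sum_l2^{-l}(|\beta^l_i|+|N^l_i|).
\]
Now drop the indicator of $\mathcal N$, and apply \eqref{eq:var} to $S_k^\top a^k$. With \eqref{eq:S} and Lemma~\ref{lem:refit},
\[
\E'|\ip{a^k}{N^k}|\le C\sqrt{\frac{\log n}n}\;\E'\|a^k\|\le C2^{-k}\sqrt{\frac{\log n}n\,(\rho+\log^{-2}n)}\le C2^{-k}\{\rho+(n\log n)^{-1/2}\}.
\]
Summing over $k$ proves \eqref{eq:weak}.
\end{proof}

\subsection{A4 -- Theorem 2: Balancing and asymptotic linearity}

Let $\mathcal H$ be the information in $\I_1$, its subdivision and its data. Given $\mathcal H$, the event $\mathcal E$, the maps $G_i$ and the matrix $R=\Id-S_{\rm c}$ are fixed. The remaining units fall independently into $\I_2$ or $\I_3$ with probability $1/2$ each. On $\mathcal E$, \eqref{eq:S} gives $R=RH^\perp$ and $|R|\le C$.

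\paragraph{The balancing weights.}
Define $v^*_i=3\,\Ind(i\in\I_3)B_i^\top M_i$ and $\chi=b-v^*$. Given $\mathcal H$, the rows of $\chi$ are independent, centered and bounded. Applying (T2) and (T1) to each column, and computing a variance, we obtain
\begin{equation}\label{eq:chi}
\E'\imb(v^*)\le C\omega,\qquad\E'\|H\chi\|^2\le C\operatorname{tr}(H)/n\le C\eta.
\end{equation}
The optimality of $\widehat v$ and the triangle inequality imply
\[
\imb(\widehat v)+n^{-1/2}\|\widehat v-v^*\|\le\imb(v^*)+2n^{-1/2}\|v^*-\widetilde v\|.
\]
Since $\|v^*-\widetilde v\|\le C\Delta_M$, it follows that
\begin{equation}\label{eq:v}
\sqrt n\,\E'\imb(\widehat v)+\E'\|\widehat v-v^*\|\le C\vartheta,\qquad\vartheta:=\sqrt n\,\omega+\Delta_M.
\end{equation}
Note that neither $b$ nor $\widehat v$ depends on the treatments and outcomes in $\I_3\cup I_{\rm c}$.

\paragraph{Decomposition.}
Put $v_i^\circ=3\,\Ind(i\in\I_3)\dot h(\pi_i)^\top M_i$. Because $G_i$ is affine with slope $B_i$,
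\[
\widehat\mu_1=\frac3n\sum_{i\in\I_2}V_i^\top h(\pi_i)+\ip{v^\circ}{X-\pi}+T_1+T_2+T_3+T_4,
\]
where
\begin{align*}
T_1&=\frac3n\sum_{i\in\I_2}V_i^\top\{G_i(\pi_i)-h(\pi_i)\},&T_2&=\ip{\widehat v-v^\circ}{X-\pi},\\
T_3&=\ip{b-\widehat v}{N^{\rm c}},&T_4&=\ip{b-\widehat v}{R(\widehat f-\pi)}.
\end{align*}
Over the three rotations, each unit is in $\I_2$ once and in $\I_3$ once. The average of the two leading terms is therefore exactly $n^{-1}\sum_iD(O_i)$.

\paragraph{The four remainders.}
Write $\rho'=\rho+(n\log n)^{-1/2}$, and note that $n^{-1/2}(\rho+\log^{-2}n)^{1/2}\le C\rho'$.

Given $\mathcal H$, the term $T_1$ has mean $\ip{\bar M}{G(\pi)-h(\pi)}$ and standard deviation at most $C\|G(\pi)-h(\pi)\|/\sqrt n$. Lemma~\ref{lem:tangent} gives $\E'|T_1|\le C\rho'$.

For $T_2$, apply \eqref{eq:var} on $\I_3$, followed by \eqref{eq:v} and \eqref{eq:strong}:
\[
\E'|T_2|\le n^{-1/2}\,\E'\big(\|\widehat v-v^*\|+\|v^*-v^\circ\|\big)\le C(\vartheta/\sqrt n+\rho').
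\]

For $T_3$, apply \eqref{eq:var} on $I_{\rm c}$. By \eqref{eq:S},
\[
\|S_{\rm c}^\top(b-\widehat v)\|\le C\|H(b-\widehat v)\|\le C(\|H\chi\|+\|\widehat v-v^*\|).
\]
Hence \eqref{eq:chi} and \eqref{eq:v} give $\E'|T_3|\le C(\vartheta/\sqrt n+\rho')$.

For $T_4$, split $\widehat f-\pi=(\widehat f-f^*)+(f^*-\pi)$ to obtain
\[
|T_4|\le\imb(\widehat v)+|\ip\chi{R(f^*-\pi)}|+\|\widehat v-v^*\|\,\|R(f^*-\pi)\|.
\]
The array $R(f^*-\pi)$ is fixed given $\mathcal H$ and has norm at most $C\Delta_\pi$. The middle term thus has expectation at most $C\Delta_\pi/\sqrt n\le C\rho'$. Consequently $\E'|T_4|\le C\{(n^{-1/2}+\Delta_\pi)\vartheta+\rho'\}$.

Add these bounds over the three rotations, and use $\omega\le\vartheta/\sqrt n$ and $\mathbb P(\mathcal E^c)\le C/n$. This proves the theorem. \qed

\subsection{A5 -- Theorem 3: Minimax risk}

\paragraph{Upper bound.}
Let $\Pi$ be the set of propensity scores allowed in $\mathfrak P(\F)$. Then $\Delta_\pi=0$, and the differences $f_a-f_a'$ lie in $2\F$. Theorem~\ref{thm:geometry} gives $\omega\le C\{1+\kappa_n(\F)\}\log^8n/n$ for every design. Apply Theorem~\ref{thm:estimator} with $\widetilde M=0$, and truncate the estimate to $[-1,1]$. Since $D$ is bounded with mean $\mu\in[-1,1]$, the risk bound follows. The efficiency statement follows from the same two theorems with a consistent $\widetilde M$.

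\paragraph{Parametric lower bound.}
Take $\pi\equiv x^0$, and let $Y\in\{\pm1\}$ be independent of $(W,A)$ with mean $\pm1/(4\sqrt n)$. Then $\mu=\E Y$, and Le Cam's two-point argument gives the lower bound $c_0/\sqrt n$.

We may therefore assume that $\kappa_n(\F)\ge2C_1\sqrt n\,L^2$ for a large constant $C_1$. Choose $m\le n$, $\gamma\le1$ and profiles $w_1,\dots,w_m$ on which $\F$ fills $[-\gamma,\gamma]^m$, with $m\gamma\ge\kappa_n(\F)/2$. In particular $m\ge2$.

\paragraph{Two priors.}
By condition~2, after relabeling the arms, there is a vector $v$ with $\sum_av_a=0$ and $|v_a|\le1$ such that, for $|t|\le1$,
\[
x^0+tv\in\X,\qquad x^0_1+tv_1\ge c_0,\qquad\tfrac{d}{dt}h_1(x^0+tv)\ge c_0.
\]
Put $p^\pm=x^0\pm\gamma v$.

By (T7), the uniform distance on $[0,1]$ from the function $u\mapsto u$ to the span of $u^2,\dots,u^L$ is at least $1/(2L^2)$. The Hahn--Banach and Riesz theorems give a signed measure $\lambda$ on $[0,1]$, of total variation one, with
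\[
\int u^k\,d\lambda=0\quad(2\le k\le L),\qquad\int u\,d\lambda\ge\frac1{2L^2}.
\]
Let $\varsigma=d\lambda/d|\lambda|\in\{\pm1\}$. For each $j<m$, independently draw $u_j\sim|\lambda|$ and an independent uniform sign $\sigma_j$. Under hypothesis $\theta\in\{\pm1\}$, define a law as follows.
\begin{itemize}
\item Profile $w_j$, for $j<m$, has weight $u_j/p_1^{\sigma_j}$ and propensity score $p^{\sigma_j}$. Its outcome is $Y=\theta\sigma_j\varsigma(u_j)\,\Ind(A=1)$.
\item Profile $w_m$ has weight $2n$, propensity score $x^0$ and outcome $0$.
\end{itemize}
The covariate law is proportional to the weights, whose total $\Omega$ lies in $[2n,Cn]$. Some $f\in\F$ has $f(w_j)=\sigma_j\gamma$ for $j<m$ and $f(w_m)=0$. By symmetry and convexity, $v_af\in\F$ for every $a$. Thus $\pi=x^0+vf$ is allowed, and each of these laws lies in $\mathfrak P(\F)$.

\paragraph{Separation.}
For these laws,
\[
\mu=\frac\theta\Omega\sum_{j<m}u_j\,\varsigma(u_j)\,\sigma_j\,h_1(p^{\sigma_j}).
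\]
The summands are independent and bounded. Their mean is
\[
\frac{h_1(p^+)-h_1(p^-)}2\int u\,d\lambda\ \ge\ c_0\gamma/L^2.
\]
Since $m\gamma/L^2\ge C_1\sqrt m$, Chebyshev's inequality shows that, for large $C_1$, with prior probability at least $0.9$,
\begin{equation}\label{eq:sep}
\theta\mu\ge\Delta:=c_0\,m\gamma/(nL^2).
\end{equation}

\paragraph{Indistinguishability.}
Suppose that we observe a Poisson number of units with mean $\Omega$, in random order. Under either prior, the data at different profiles are independent, and the data at $w_m$ do not depend on $\theta$.

Fix $j<m$. Given $(u_j,\sigma_j)=(u,\pm)$, the arm counts $k=(k_1,\dots,k_K)$ are independent Poisson variables with means $u\alpha_a^\pm$, where $\alpha^\pm=p^\pm/p_1^\pm$. Their mass function is
\[
\varphi_k^\pm(u)=\prod_ae^{-u\alpha_a^\pm}\frac{(u\alpha_a^\pm)^{k_a}}{k_a!}.
\]
The only other datum is the common outcome $y\in\{\pm1\}$ in arm~1, which is seen when $k_1\ge1$. The two priors give equal probability to each $k$ with $k_1=0$. For $k_1\ge1$, their probabilities of $(k,y)$ differ by
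\[
\frac y2\int\{\varphi_k^+(u)-\varphi_k^-(u)\}\,d\lambda(u).
\]

Expand the integrand in powers of $u$. There is no constant term, because $k_1\ge1$. A linear term can arise only for $k=(1,0,\dots,0)$, where it cancels because $\alpha_1^+=\alpha_1^-=1$. The terms of degrees $2,\dots,L$ integrate to zero. Finally, the absolute coefficients of $u^i$ in $\varphi_k^\pm$, summed over $k$, are at most $(2\sum_a\alpha_a^\pm)^i/i!\le C^i/i!$.

The total variation distance at one profile is therefore at most $C\sum_{i>L}C^i/i!\le n^{-2}$ for large $n$. For the full Poisson sample it is at most $1/n$.

\paragraph{Conclusion.}
Apply any estimator to the first $n$ units of the Poisson sample, and report $0$ if there are fewer. Given the law and the number of units, these units are i.i.d. Since $\Omega\ge2n$, there are fewer than $n$ units with probability at most $e^{-c_0n}$.

By the total variation bound, for one value of $\theta$ the reported estimate satisfies $\theta\widehat\mu\le0$ with probability at least $(1-1/n)/2$. Together with \eqref{eq:sep}, this shows that under that prior the estimator based on $n$ units errs by at least $\Delta$ with probability at least $1/4$, for large $n$. Its maximal risk is thus at least $\Delta/4\ge c_0\,\kappa_n(\F)/(n\log^2n)$. \qed

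\end{document}
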